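# A Short Proof of Strong Convergence for a Tseng Type Method for Inclusion and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suparatulatorn and Khemphet proved strong convergence of a Mann–viscosity version of Tseng's method in a real Hilbert space. The method seeks a fixed point of a nonexpansive map that is also a zero of the sum of a Lipschitz monotone operator and a maximal monotone operator, assuming that such a point exists. We give a short, self-contained proof of their theorem under its original hypotheses. The proof rests on one inequality, obtained by evaluating an affine function at the new iterate. It needs no prior bound on the iterates, no separate estimate for consecutive iterates, and no case distinction.

**Keywords:** inclusion problem; fixed point problem; Tseng's splitting method; viscosity approximation; strong convergence

## 1. Introduction

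Convex minimization problems, variational inequalities and models of signal recovery can often be written as monotone inclusions or as fixed point equations, see [1,2]. Methods that treat both formulations at once and converge in norm are therefore useful.

Let $H$ be a real Hilbert space, let $A,S:H\to H$, and let $B:H\to 2^H$. Write $Fix(S)=\{x\in H:Sx=x\}$. The inclusion and fixed point problem asks for an element of
$$\Omega=(A+B)^{-1}(0)\cap Fix(S).$$

The classical method for the inclusion is the forward–backward splitting of Lions and Mercier [3] and Passty [4]. Tseng [5] added a correction step that allows $A$ to be merely monotone and Lipschitz continuous. Gibali and Thong [6] gave strongly convergent variants with adaptive step sizes. Suparatulatorn and Khemphet [7] then incorporated a nonexpansive map $S$, using the schemes of Mann [8] and Moudafi [9]. Their proof bounds the iterates, derives two further recursive inequalities, and treats two cases by means of the lemmas of Xu [10] and Maingé [11].

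Arguments of this kind can be shortened by quoting the sequence lemmas of Saejung and Yotkaew [12] or He and Yang [13], or a general viscosity theorem such as that of Aoyama and Kohsaka [14]. Part of the work then moves into the quoted result. The closest work, and the simplest complete route known to us, is Lemmas 2.1 and 2.2 of Sulaver [15]. They were written for a different algorithm but can be adapted to this one. They avoid cases by dividing the residual by the viscosity weight, a device that we also recall from Wang, Wang and Xu [16] and that we use too. This route still bounds the iterates first, and then uses that bound to control the error term and to compare the new iterate with the auxiliary points.

Our contribution is inequality (8) below, which makes these three steps unnecessary. The intended limit $p$ is the point of $\Omega$ nearest to an explicit point $q$. The inequality shows that if a late step fails to contract towards $p$, up to a fixed tolerance, then it produces an approximate solution that is closer to $q$ than $p$ is, by a fixed margin. By weak compactness, this can happen only finitely often. The identity behind (8) is the classical variance identity, a form of the three-point identity used for proximal methods [17]. Comparing the distance from an anchor to a weak limit with its distance to the solution set is familiar from Haugazeau type methods [18].

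Section 2 gives the background and one lemma. Section 3 states the algorithm and proves the theorem. Section 4 applies the proof to more general weights and compares it with the earlier arguments, and Section 5 concludes.

## 2. Mathematical Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a nonempty closed convex set $C\subseteq H$, the nearest point map $P_C$ is nonexpansive, and for $p\in C$,
$$p=P_Cx\iff \langle x-p,\,y-p\rangle\le 0\quad\text{for all }y\in C. \tag{1}$$
We also use Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, and the weak lower semicontinuity of the norm, see [1].

**Definition 1.** *A map $F:H\to H$ is $\ell$-Lipschitz if $\|Fx-Fy\|\le\ell\|x-y\|$ for all $x,y\in H$, and nonexpansive if this holds with $\ell=1$.*

**Definition 2.** *An operator $G:H\to2^H$ with graph $gra(G)=\{(v,w):w\in Gv\}$ is monotone if $\langle w-w',v-v'\rangle\ge0$ for all $(v,w),(v',w')\in gra(G)$. It is maximal monotone if, in addition, no monotone operator has a strictly larger graph.*

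By Minty's theorem [19], if $G$ is maximal monotone and $t>0$, then $(I+tG)^{-1}$ is single-valued and defined on all of $H$. This fact is already needed to define the algorithm.

The following lemma is standard and goes back to Minty's ideas. We prove it directly by taking one forward–backward step.

**Lemma 1.** *Let $F:H\to H$ be monotone and $\ell$-Lipschitz, and let $G$ be maximal monotone. Then $Z=(F+G)^{-1}(0)$ is closed and convex. Moreover, if $w_k\in(F+G)v_k$, $v_k\rightharpoonup z$ and $w_k\to0$, then $z\in Z$.*

**Proof.** We show that
$$z\in Z\iff\langle w,v-z\rangle\ge0\quad\text{for all }(v,w)\in gra(F+G). \tag{2}$$
Monotonicity gives the forward implication. Conversely, choose $t>0$ with $t\ell<1$ and put $v=(I+tG)^{-1}(z-tFz)$. Then $w=(z-v)/t+Fv-Fz$ belongs to $(F+G)v$, so
$$0\le\langle w,v-z\rangle\le(\ell-1/t)\|v-z\|^2.$$
Hence $v=z$ and $w=0$, which gives $z\in Z$.

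By (2), $Z$ is an intersection of closed convex sets. For the last assertion, fix $(v,w)\in gra(F+G)$, pass to the limit in $\langle w-w_k,v-v_k\rangle\ge0$, and apply (2). $\square$

If $S$ is nonexpansive, then $I-S$ is $2$-Lipschitz and, by the Cauchy–Schwarz inequality, monotone. So Lemma 1 also applies to $(F,G)=(I-S,0)$, for which $Z=Fix(S)$.

## 3. Convergence Analysis

The hypotheses and the algorithm are those of [7].

**Condition 1.** $\Omega\ne\emptyset$.

**Condition 2.** *The map $A$ is monotone and $L$-Lipschitz for some $L>0$, and the operator $B$ is maximal monotone.*

**Condition 3.** *The map $S$ is nonexpansive, and $f:H\to H$ is $\rho$-Lipschitz with $0\le\rho<1$.*

**Condition 4.** *The weights $\alpha_n,\beta_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $0<a<\beta_n<b<1-\alpha_n$ for some constants $a,b$ and all $n$.*

Put $\gamma_n=1-\alpha_n-\beta_n$. Then $\gamma_n>0$ and $\liminf_n\gamma_n\ge1-b>0$. Thus Condition 4 implies
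$$\alpha_n,\beta_n,\gamma_n>0,\qquad \sum_n\alpha_n=\infty,\qquad \frac{\alpha_n}{\beta_n}\to0,\qquad\frac{\alpha_n}{\gamma_n}\to0. \tag{3}$$

---

**Algorithm 1** ([7])

**Initialization:** Choose $x_1\in H$, $\lambda_1>0$ and $\mu\in(0,1)$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Compute
$$\begin{aligned}
y_n&=(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n),\\
z_n&=y_n-\lambda_n(Ay_n-Ax_n),\\
x_{n+1}&=\alpha_nf(x_n)+\gamma_nx_n+\beta_nSz_n.
\end{aligned}$$

**Step 2.** If $Ax_n=Ay_n$, set $\lambda_{n+1}=\lambda_n$. Otherwise set
$$\lambda_{n+1}=\min\left\{\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n\right\}.$$

---

We first prove the usual estimates for Tseng's step, which are due to [5,6].

**Lemma 2.** *Assume Conditions 1 and 2, and fix $\nu\in(\mu,1)$. Then $\inf_n\lambda_n>0$, and there is $n_0$ such that for all $n\ge n_0$ and $p\in\Omega$,*
$$(x_n-z_n)/\lambda_n\in(A+B)y_n, \tag{4}$$
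$$\|z_n-y_n\|\le\nu\|x_n-y_n\|, \tag{5}$$
$$\|z_n-p\|^2\le\|x_n-p\|^2-(1-\nu^2)\|x_n-y_n\|^2. \tag{6}$$

**Proof.** The quotient in Step 2 is at least $\mu/L$. So $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$, whence $\lambda_n/\lambda_{n+1}\to1$. Step 2 also gives
$$\|z_n-y_n\|=\lambda_n\|Ax_n-Ay_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|x_n-y_n\|,$$
which proves (5) for large $n$. Adding $Ay_n$ to the inclusion $(x_n-y_n)/\lambda_n-Ax_n\in By_n$ gives (4). Since $0\in(A+B)p$, monotonicity yields
$$0\le2\langle x_n-z_n,y_n-p\rangle=\|x_n-p\|^2-\|z_n-p\|^2-\|x_n-y_n\|^2+\|z_n-y_n\|^2,$$
and (6) follows from (5). $\square$

We can now prove the main theorem of [7].

**Theorem 1.** *Under Conditions 1–4, every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the unique point $p$ with $p=P_\Omega f(p)$.*

**Proof.** By Lemma 1, the nonempty set $\Omega$ is closed and convex. So $P_\Omega\circ f$ is a well-defined contraction and has a unique fixed point $p$. Put
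$$q=p+\frac{f(p)-p}{1-\rho},\qquad\delta_n=(1-\rho)\alpha_n\in(0,1),\qquad\Gamma_n=\|x_n-p\|^2.$$
Since $q-p$ is a positive multiple of $f(p)-p$, (1) gives $p=P_\Omega q$. With $\nu$ and $n_0$ as in Lemma 2, let
$$R_n=\gamma_n\|x_n-x_{n+1}\|^2+\beta_n\|Sz_n-x_{n+1}\|^2+\beta_n(1-\nu^2)\|x_n-y_n\|^2. \tag{7}$$

**Claim 1.** For $n\ge n_0$,
$$\Gamma_{n+1}\le(1-\delta_n)\Gamma_n+\delta_n\left(\|q-p\|^2-\|q-x_{n+1}\|^2\right)-R_n. \tag{8}$$

Fix $n\ge n_0$. The function
$$h(v)=\|v-p\|^2-\|v-x_{n+1}\|^2=2\langle v-p,x_{n+1}-p\rangle-\Gamma_{n+1}$$
is affine in $v$. Therefore
$$\Gamma_{n+1}=h(x_{n+1})=\alpha_nh(f(x_n))+\gamma_nh(x_n)+\beta_nh(Sz_n). \tag{9}$$
The first formula for $h$, together with $\|Sz_n-p\|\le\|z_n-p\|$ and (6), gives
$$\begin{aligned}
h(x_n)&=\Gamma_n-\|x_n-x_{n+1}\|^2,\\
h(Sz_n)&\le\Gamma_n-(1-\nu^2)\|x_n-y_n\|^2-\|Sz_n-x_{n+1}\|^2.
\end{aligned}$$
The second formula, together with $\|f(x_n)-f(p)\|\le\rho\|x_n-p\|$, gives
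$$\begin{aligned}
h(f(x_n))&=2\langle f(x_n)-f(p),x_{n+1}-p\rangle+2(1-\rho)\langle q-p,x_{n+1}-p\rangle-\Gamma_{n+1}\\
&\le\rho(\Gamma_n+\Gamma_{n+1})+(1-\rho)\big(h(q)+\Gamma_{n+1}\big)-\Gamma_{n+1}\\
&=\rho\Gamma_n+(1-\rho)h(q).
\end{aligned}$$
Substituting into (9) proves (8), because $\rho\alpha_n+\gamma_n+\beta_n=1-\delta_n$.

**Claim 2.** For each $\varepsilon>0$, there is $N$ such that
$$\Gamma_{n+1}\le(1-\delta_n)\Gamma_n+\delta_n\varepsilon\qquad\text{for all }n\ge N. \tag{10}$$

Suppose not. Then (8) shows that, for infinitely many $n\ge n_0$,
$$\|q-x_{n+1}\|^2+\frac{R_n}{\delta_n}<\|q-p\|^2-\varepsilon. \tag{11}$$
Both terms on the left are nonnegative, and we take all limits along these indices.

The bound on the first term lets us pass to a subsequence with $x_{n+1}\rightharpoonup z$, where $\|q-z\|^2\le\|q-p\|^2-\varepsilon$.

The bound on the second term gives $R_n\le\alpha_n\|q-p\|^2$, so the three norms in (7) tend to zero by (3). In view of (5), all distances between the points $x_{n+1},x_n,y_n,z_n,Sz_n$ tend to zero. Since $\inf_n\lambda_n>0$, it follows that
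$$y_n\rightharpoonup z,\quad (x_n-z_n)/\lambda_n\to0,\qquad\text{and}\qquad z_n\rightharpoonup z,\quad(I-S)z_n\to0.$$
By (4) and Lemma 1, applied to $(A,B)$ and to $(I-S,0)$, we get $z\in\Omega$. But $z$ is strictly closer to $q$ than $p=P_\Omega q$ is. This contradiction proves Claim 2.

Finally, subtract $\varepsilon$ from both sides of (10) and iterate:
$$\Gamma_{n+1}-\varepsilon\le(\Gamma_N-\varepsilon)\prod_{k=N}^n(1-\delta_k)\qquad(n\ge N).$$
The product tends to zero because $\sum_k\delta_k=\infty$. Hence $\limsup_n\Gamma_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to p$. $\square$

## 4. An Application and Comparison with Earlier Proofs

Condition 4 entered the proof only through (3). The same proof therefore gives the following statement. Related ratio conditions appear, for another algorithm, in Theorem 4.1 of [15].

**Corollary 1.** *Under Conditions 1–3, the conclusion of Theorem 1 holds for all weights satisfying (3), where $\gamma_n=1-\alpha_n-\beta_n$.*

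**Example 1.** Let $\alpha_n=1/(n+3)$. The choice $\beta_n=1/\sqrt{n+3}$ satisfies (3) and has $\beta_n\to0$. The choice $\gamma_n=1/\sqrt{n+3}$ satisfies (3) and has $\beta_n\to1$. Condition 4 excludes both.

Table 1 compares the three arguments. The column for [15] refers to applying its Lemmas 2.1 and 2.2 with $w_n=(\gamma_nx_n+\beta_nSz_n)/(1-\alpha_n)$. All three arguments need the estimates in our Lemma 2 and weak compactness.

**Table 1.** Steps in the three arguments. The numbering in each column is that of the paper concerned.

| Step | Proof in [7] | Route through [15] | Present proof |
|---|---|---|---|
| Recursive estimates for the distance to $p$ | Three | Two | One |
| Prior bound on $\{x_n\}$ and $\{f(x_n)\}$ | Claim 1 | From Lemma 2.1 | Not needed |
| Separate comparison of $x_{n+1}$ with the points of step $n$ | Equation (18) | As in the proof of Theorem 3.1 | Not needed |
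| Cases according to monotonicity of $\{\Gamma_n\}$ | Two | None | None |
| Identification of weak limits | Quoted sum theorem, demiclosedness principle, and a lemma of [6] | Must be supplied for this algorithm | Lemma 1 |

The saving comes from the form of (8). In [7,15], the recursion contains the term $\langle f(p)-p,x_{n+1}-p\rangle$, which is linear in $x_{n+1}$ and is controlled by first bounding the iterates. Its replacement $\|q-p\|^2-\|q-x_{n+1}\|^2$ is bounded above from the start, and it is positive only when $x_{n+1}$ lies in an open ball disjoint from $\Omega$. Moreover, (9) measures distances from $x_{n+1}$ itself, so $\|x_n-x_{n+1}\|$ is already part of the residual. The single line (11) thus supplies the bounded subsequence, the vanishing residuals and the contradiction.

## 5. Conclusions

The strong convergence theorem of Suparatulatorn and Khemphet follows, under its original Conditions 1–4, from two elementary lemmas and one recursive inequality. Beyond basic Hilbert space facts, the proof quotes only Minty's theorem and Banach's contraction principle, which are already needed to define the iteration and its limit. The same proof covers all weights satisfying (3).
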